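# Sharp Bounds on the Acceleration and Straightness of Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-step sampling, distillation and high order solvers all depend on how much the trajectories of a flow matching model bend. We determine the worst case size of this bending, with no smoothness assumption on the data and no logarithmic loss. The integrated $4/3$-moment of the acceleration is at most a constant times the mutual information between the data and its noised version. In dimension $d$, the expected total acceleration per doubling of the noise level is therefore $O(d^{3/4})$, and we show that this is attained. For all $r\ge2$ and $1\le p<\infty$, the worst case $L^p$ norm of the $r$-th derivative of the trajectory has order $d^{\max\{3/4,\,r-1/2-1/p\}}$. Finally, $N$ chords approximate a trajectory to error $O(N^{-3/2})$ per coordinate in every dimension. No refinement of any order improves this worst case rate until $N$ reaches order $\sqrt d$.

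## 1 Introduction

Flow matching [LCB+23, LGL23] generates a sample by following an ordinary differential equation (ODE) from noise to data. A straight trajectory can be followed in one step, while a curved one needs more steps or higher order corrections. Much recent work therefore measures, penalizes or learns the acceleration of trajectories [GLYE26, Kha26, GLL+25].

How large that acceleration can be is not well understood. Existing estimates either depend on a Lipschitz constant or a support radius, or give a power of the dimension that is not known to be necessary. A recent survey poses the problem of characterizing the straightness of the flow through the geometry of the data, beyond Gaussians and Gaussian mixtures [MM26, Problem II.1].

Our starting point is an idea of Gong et al. [GLL+25]. To approximate a second order field by neural networks, they write it as a ratio of Gaussian-smoothed moments of the data, and control it by the same posterior quantities as the velocity. Their field is the conditional mean of the acceleration of the *training interpolant*. We apply the idea to the derivatives of the *generated trajectory*. These are also posterior moments, but they contain an extra factor that records how the posterior moves. The variance of that factor can be computed exactly, and this leads to three results.

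- **Acceleration.** We bound the acceleration by a mutual information, and hence by the metric entropy of the data (Theorem 4.1). The best assumption-free bound we know for the expected total acceleration is $O(d)$. We obtain $O(d^{3/4})$, with a matching lower bound.
- **All orders.** We find the exact power of $d$ for every higher derivative in every $L^p$ (Theorem 4.3).
- **Straightness.** We bound the straightness defect of every time window without reference to the ambient dimension (Theorem 4.4). The resulting $N^{-3/2}$ rate is a barrier for methods of every order when $N\le c\sqrt d$ (Theorem 4.5).

This settles the straightness question in its worst case form, for data of given dimension or entropy. We do not give a two-sided formula for each individual distribution, and we do not treat the minibatch couplings that Problem II.1 also mentions.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the theorems. Section 5 proves the lemmas behind them, and Section 6 concludes. The appendix completes the proofs.

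## 2 Related Work

**Straightness of Flows.** The straightness defect was introduced in [LGL23], where it is reduced by retraining. [BRSR24] bound sampling error by the mean square acceleration, and [PRRS26] study when one retraining step straightens the flow. [YLP+24] straighten the flow window by window. [CZW+24] observe that sampling trajectories lie near low-dimensional subspaces. Theorem 4.5 gives a distribution-free form of that observation and its sharp rate.

**Derivatives Along Trajectories.** [CCL+23] bound the acceleration when the score is Lipschitz. Without this assumption, direct moment estimates give $d^{r-1/2}$ for the $r$-th derivative, up to logarithms, as in analyses of high order solvers [LZWC25]. To our knowledge the strongest earlier estimate is the time-integrated mean square bound of order $d^2$ in the analysis of [JZ25]. It corresponds to the upper bound for $r=p=2$ in Theorem 4.3. [GCS26] bound all derivatives in terms of the support radius by using independent copies from the posterior, a device we also use.

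**Information and Lower Bounds.** The derivative formulas in Lemma 5.2(b) are known from the I-MMSE relation [GSV05] and stochastic localization [Eld20], and [BDDD24] applied them to diffusion models. Codebook distributions were used in [XP26] to prove a $\widetilde\Omega(\sqrt d)$ lower bound on queries to approximate scores; see also [SAQ26]. Those results concern the output distribution of a sampler. Ours concern the shape of exact trajectories.

## 3 Preliminary

Section 3.1 gives notation, Section 3.2 defines the flow, and Section 3.3 defines the quantities we estimate. Section 3.4 states two classical tools.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $h$ for differential entropy. Positive constants $c,K$ may change from line to line. They are absolute, as are the constants in $\lesssim$, $\gtrsim$ and $\asymp$, except that they may depend on the order of a derivative and on the exponent $p$.

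### 3.2 The Flow and Its Posterior Moments

Let $X\sim\mu$ on $\mathbb R^d$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $X$. Let $p_\sigma$ be the density of $X+\sigma\xi$, and put $M:=\mathbb E|X|^2$. We assume throughout that $\mu$ has compact support. This justifies the differentiations below, and the radius of the support never enters a bound.

**Definition 3.1 (Posterior Moments).** For $z\in\mathbb R^d$ and $\sigma>0$, let
$$\langle f\rangle:=\frac{\int f(x)\,e^{-|z-x|^2/2\sigma^2}\,d\mu(x)}{\int e^{-|z-x|^2/2\sigma^2}\,d\mu(x)}.$$
Inside a bracket, $\xi$ means $(z-x)/\sigma$. Set
$$v:=\langle\xi\rangle,\qquad u:=\xi-v,\qquad \Sigma:=\langle uu^\top\rangle,\qquad H:=\xi\cdot u-\operatorname{tr}\Sigma .$$

Note that $\langle u\rangle=0$ and $\langle H\rangle=0$. Differentiation gives
$$v=-\sigma\nabla\log p_\sigma,\qquad \nabla_zv=(I_d-\Sigma)/\sigma. \tag{1}$$
In expectations of brackets we take $z\sim p_\sigma$. By Bayes' rule, $(x,\xi)$ then has law $\mu\otimes\mathcal N(0,I_d)$.

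**Definition 3.2 (Trajectory).** The trajectory $(Z_\sigma)_{\sigma>0}$ solves $\dot Z_\sigma=v(Z_\sigma,\sigma)$ with $Z_1\sim p_1$.

The field $v$ is globally Lipschitz in $z$, locally uniformly in $\sigma$, and $\partial_\sigma p_\sigma=-\nabla\cdot(p_\sigma v)$. Hence $Z_\sigma\sim p_\sigma$ for all $\sigma$.

A product measure has independent block trajectories. The scaled data $\lambda X$ has trajectory $\lambda Z_{\sigma/\lambda}$, so the interval $[1,2]$ represents any doubling of the noise level.

The interpolant $\beta_tX+\alpha_t\xi$ has trajectories $Y_t=\beta_tZ_{\sigma_t}$, where $\sigma_t=\alpha_t/\beta_t$. Thus
$$Y_t''=\big(\beta_t''\langle x\rangle+\alpha_t''\langle\xi\rangle\big)+\beta_t(\sigma_t')^2\,\ddot Z_{\sigma_t}.$$
The first term is the moment ratio approximated in [GLL+25]. We study the second, which is present for every schedule.

### 3.3 Information and Approximation Error

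**Definition 3.3 (Information Profile).** Let
$$\mathcal I(\sigma):=I(X;X+\sigma\xi),\qquad k(\sigma):=\mathbb E\operatorname{tr}\Sigma,\qquad q(\sigma):=\mathbb E\operatorname{tr}\Sigma^2,\qquad \Phi:=2\mathcal I-k.$$

We have $\mathbb E|v|^2=d-k$, so $0\le k\le d$. Also $\sigma^2k\le M$, since $\sigma^2k$ is the minimum mean square error for estimating $X$. If $\mathsf N(\sigma)$ balls of radius $\sigma$ cover the support of $\mu$, then
$$\mathcal I(\sigma)\le\min\Big\{\frac d2\log\Big(1+\frac{M}{d\sigma^2}\Big),\ \log\mathsf N(\sigma)+\frac12\Big\}. \tag{2}$$
The first bound is the capacity of the Gaussian channel. The second follows by conditioning on the ball that contains $X$ and applying the first.

**Definition 3.4 (Approximation Errors).** Let
$$e_N:=\inf_P\Big(\int_1^2|Z_\sigma-P_\sigma|^2d\sigma\Big)^{1/2},\qquad w_N:=\inf_V\Big(\int_1^2\operatorname{dist}(Z_\sigma,V)^2d\sigma\Big)^{1/2}.$$
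Here $P$ ranges over continuous curves with at most $N$ affine pieces, and $V$ over affine subspaces of dimension at most $N$. Both may depend on the trajectory.

Clearly $w_N\le e_N$. The number $w_N$ is the residual left by the top $N$ principal components of the trajectory.

### 3.4 Classical Tools

**Fact 3.5 (Gaussian Integration by Parts).** Let $g:\mathbb R^d\to\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R$ be smooth and bounded, with bounded derivatives. Put $\partial^*g:=\xi\cdot g(\xi)-\nabla\cdot g(\xi)$. Then
$$\mathbb E[f\,\partial^*g]=\mathbb E[g\cdot\nabla f],\qquad \mathbb E(\partial^*g)^2=\mathbb E|g|^2+\mathbb E\operatorname{tr}\big((\nabla g)^2\big).$$

**Fact 3.6 (Displacement Convexity of Entropy, [McC97, OV00]).** Let $\rho,\rho'$ be Gaussian convolutions of compactly supported probability measures. Let $T$ be the optimal transport map from $\rho$ to $\rho'$ for the quadratic cost. Then
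$$h(\rho')-h(\rho)\le-\mathbb E_{z\sim\rho}\big[\nabla\log\rho(z)\cdot(T(z)-z)\big].$$

## 4 Main Result

Section 4.1 treats the acceleration, Section 4.2 the higher derivatives, and Section 4.3 straightness.

### 4.1 Bounds on the Acceleration

**Theorem 4.1 (Acceleration Is Bounded by Information).** For every $\mu$ and all $0<\delta<T$,
$$\int_\delta^\infty\mathbb E|\sigma\ddot Z_\sigma|^{4/3}\,\frac{d\sigma}\sigma\le2^{2/3}\,\mathcal I(\delta),\qquad \mathbb E\int_\delta^T|\ddot Z_\sigma|\,d\sigma\le\sqrt2\;\mathcal I(\delta)^{3/4}\log^{1/4}\frac T\delta .$$

By (2), both bounds depend only on the metric entropy of the data. One consequence is a pathwise guarantee for DDIM that needs no Lipschitz constant.

**Corollary 4.2 (Exact DDIM Inversion).** Suppose that:

- The noise levels are $\sigma_j=\delta(1+\eta)^j$ for $0\le j\le N$, with $\eta>0$ and $T=\sigma_N$.
- The DDIM steps are $\Psi_j(z):=z-(\sigma_j-\sigma_{j-1})v(z,\sigma_j)$.

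Then exactly one point $\widehat Z$ satisfies $\Psi_1\circ\cdots\circ\Psi_N(\widehat Z)=Z_\delta$, and
$$\mathbb E|\widehat Z-Z_T|/T\le\sqrt2\,\eta\,\mathcal I(\delta)^{3/4}\log^{1/4}(T/\delta).$$

### 4.2 Bounds on Derivatives of Every Order

**Theorem 4.3 (Sharp Dimension Dependence).** Suppose that:

- $r\ge2$ is an integer and $1\le p<\infty$.
- $d\ge d_0$, where $d_0$ depends only on $r$.

Then
$$\sup_\mu\Big(\int_1^2\mathbb E|Z^{(r)}_\sigma|^p\,d\sigma\Big)^{1/p}\asymp d^{\max\{3/4,\ r-1/2-1/p\}}.$$
The lower bound is attained by finitely supported distributions on $[-2,2]^d$.

These distributions have $\mathcal I(1)\lesssim d$. So the exponent $4/3$ in Theorem 4.1 cannot be raised, and the exponent $3/4$ cannot be lowered.

### 4.3 Bounds on Straightness and the Order Barrier

**Theorem 4.4 (Straightness of Every Window).** For every $\mu$ the following hold.

(a) The function $\Phi$ is nonincreasing, $0\le\Phi\le2\mathcal I$, and for all $0<a<b$,
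$$\frac1{b-a}\int_a^b\mathbb E\Big|\dot Z_\sigma-\frac{Z_b-Z_a}{b-a}\Big|^2d\sigma\le\Phi(a)-\Phi(b).$$

(b) Let $Y_t=(1-t)Z_{t/(1-t)}$ be the rectified flow trajectory, extended by continuity to $[0,1]$. Let $\bar Y$ interpolate it linearly at the times $t_j=(j/N)^2$. Then
$$\int_0^1\mathbb E|Y_t'-\bar Y_t'|^2dt\le\frac{100\,(d+M)}N.$$

In particular, cutting $[\delta,T]$ into $N$ windows with equal decrements of $\Phi$ leaves a defect of at most $2\mathcal I(\delta)/N$ in each.

**Theorem 4.5 (Order Barrier).** There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$,
$$\sup_\mu\mathbb E\,e_N\asymp\min\{d^{1/2}N^{-3/2},\ d^{3/4}N^{-2}\}\qquad\text{for all }N\ge1,$$
$$\sup_\mu\mathbb E\,w_N\asymp d^{1/2}N^{-3/2}\qquad\text{for }1\le N\le c\sqrt d.$$
The rate $d^{1/2}N^{-3/2}$ is achieved by chords on the uniform grid.

Consider any method whose output curve is a time-dependent linear combination of $N$ vectors. The vectors may be positions, velocities or derivatives of any order, evaluated exactly at adaptively chosen points. The curve lies in a subspace of dimension at most $N$, so its error is at least $w_N$. For $N\le c\sqrt d$, its worst case rate is therefore no better than that of $N$ chords. This statement concerns the whole path, and it is not a lower bound for the endpoint alone.

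## 5 Technique Overview

Section 5.1 differentiates posterior moments along a trajectory. Section 5.2 computes the variance of the factor $H$ that appears. Section 5.3 iterates the differentiation. Section 5.4 uses the same estimates to force a sharp turn.

### 5.1 Moments Along a Trajectory

Let $\mathcal D:=\sigma(\partial_\sigma+v\cdot\nabla_z)$, acting with $x$ held fixed. Along a trajectory, $\mathcal D$ is $\sigma\,d/d\sigma$. Put $A:=\mathcal Dv$, so that $A(Z_\sigma,\sigma)=\sigma\ddot Z_\sigma$.

**Lemma 5.1 (Differentiation Rules).** For smooth $f(x,z,\sigma)$, we have $\mathcal D\langle f\rangle=\langle\mathcal Df\rangle+\langle fH\rangle$. Moreover,
$$A=\langle uH\rangle,\qquad \mathcal Du=-u-A,\qquad \mathcal D\operatorname{tr}\Sigma=-2\operatorname{tr}\Sigma+\langle|u|^2H\rangle,$$
$$\mathcal DH=\langle|u|^2\rangle-|u|^2-H-u\cdot A-\langle H^2\rangle .$$

*Proof.* From $\xi=(z-x)/\sigma$ we get $\mathcal D\xi=v-\xi=-u$. The log-weight $-|\xi|^2/2$ therefore has derivative $\xi\cdot u$. Its posterior mean is $\operatorname{tr}\Sigma$, so the quotient rule gives the first claim.

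Taking $f=\xi$ gives $A=\langle\xi H\rangle=\langle uH\rangle$. Then $\mathcal Du=\mathcal D\xi-\mathcal Dv=-u-A$. Taking $f=|u|^2$ gives the formula for $\operatorname{tr}\Sigma$. Finally,
$$\mathcal DH=-|u|^2-\xi\cdot u-\xi\cdot A+2\operatorname{tr}\Sigma-\langle|u|^2H\rangle .$$
Substitute $\xi\cdot u=H+\operatorname{tr}\Sigma$ and $\xi\cdot A=u\cdot A+v\cdot A$. Then use $v\cdot A+\langle|u|^2H\rangle=\langle(\xi\cdot u)H\rangle=\langle H^2\rangle$. ∎

### 5.2 The Variance of $H$

A direct estimate of $H$ has order $d$. The next lemma shows that its root mean square, averaged over time, is only $O(\sqrt d)$.

**Lemma 5.2 (Variance Identity).** The following hold.

(a) $\mathbb E\langle H^2\rangle=k+q$.

(b) $\sigma k'=2q-2k$, $\ \sigma\mathcal I'=-k$, and $\sigma\Phi'=-2q$.

(c) $\mathbb E|A|^{4/3}\le q^{1/3}(k+q)^{2/3}\le k+q$.

(d) $\int_a^bq\,\frac{d\sigma}\sigma\le d\big(\tfrac12+\log\tfrac ba\big)$ for $0<a<b$.

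*Proof.* (a) Fix $x$ and regard $u=\xi-v(x+\sigma\xi,\sigma)$ as a function of $\xi$. It equals $(\langle x\rangle-x)/\sigma$, so it is bounded with bounded derivatives. By (1), its Jacobian is $\Sigma$. Hence $H=\partial^*u$. Apply Fact 3.5 and average over $x$.

(b) Fact 3.5 also gives $\mathbb E\langle|u|^2H\rangle=2\mathbb E\langle u^\top\Sigma u\rangle=2q$. Since $Z_\sigma\sim p_\sigma$, Lemma 5.1 yields
$$\sigma k'=\mathbb E\,\mathcal D\operatorname{tr}\Sigma=2q-2k.$$
The continuity equation and (1) give $\frac d{d\sigma}h(p_\sigma)=\mathbb E\,\nabla\cdot v=(d-k)/\sigma$. Since $\mathcal I=h(p_\sigma)-h(\sigma\xi)$, we get $\sigma\mathcal I'=-k$. The formula for $\Phi$ follows.

(c) For a unit vector $e$, Cauchy–Schwarz gives $(e\cdot A)^2\le(e^\top\Sigma e)\langle H^2\rangle$. Thus $|A|^{4/3}\le(\operatorname{tr}\Sigma^2)^{1/3}\langle H^2\rangle^{2/3}$. Apply Hölder's inequality and (a).

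(d) Integrate $q/\sigma=k/\sigma+k'/2$ and use $0\le k\le d$. ∎

### 5.3 Higher Order Moments

Let $x_1,x_2,\dots$ be independent draws from the posterior, and let brackets average over all of them. Write $\xi_a,u_a,H_a$ for the quantities attached to $x_a$. For $a\ne b$, put $Q_{ab}:=u_a\cdot u_b$, so that $\langle Q_{ab}^2\rangle=\operatorname{tr}\Sigma^2$.

**Lemma 5.3 (Higher Derivatives).** Fix $j\ge1$. With indices in $\{1,\dots,j\}$, let
$$W:=1+\sum_a(|H_a|+|u_a|)+\sum_{a\ne b}|Q_{ab}|,\qquad R^2:=d+\langle|\xi|^2\rangle+\sum_a|\xi_a|^2 .$$
Then
$$|\mathcal D^jv|\lesssim\langle RW^j\rangle,\qquad W\lesssim R^2,\qquad \mathbb E\langle W^2\rangle\lesssim1+k+q.$$

*Proof.* Give $H_a$ and $Q_{ab}$ degree one, and give $|u_a|^2$ degree two. We claim that $\mathcal D^jv$ is a linear combination of terms $\langle u_aP\rangle$ involving at most $j$ draws, where $P$ is a monomial of degree at most $j$. The combination depends only on $j$.

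For $j=1$ the claim is $A=\langle u_1H_1\rangle$. Applying $\mathcal D$ to a bracket either multiplies its integrand by some $H_a$ or differentiates one factor. By Lemma 5.1, with $\ast$ denoting a fresh draw, the factors transform as follows:
$$u_a\mapsto-u_a-u_\ast H_\ast,\qquad H_a\mapsto|u_\ast|^2-|u_a|^2-H_a-Q_{a\ast}H_\ast-H_\ast^2,$$
$$Q_{ab}\mapsto-2Q_{ab}-(Q_{a\ast}+Q_{b\ast})H_\ast,\qquad |u_a|^2\mapsto-2|u_a|^2-2Q_{a\ast}H_\ast .$$
Each operation raises the degree and the number of draws by at most one. This proves the claim.

Now $|P|\le W^j$ and $|u_a|\le|\xi_a|+|v|\le2R$, which gives the first bound. The second follows from $|H_a|\le3R^2$, $|Q_{ab}|\le4R^2$ and $R\ge1$. The third follows from Lemma 5.2(a). ∎

Since $\sigma^{r-1}Z^{(r)}=\mathcal D(\mathcal D-1)\cdots(\mathcal D-r+2)v$, we also have
$$\sigma^{r-1}|Z^{(r)}_\sigma|\lesssim\sum_{j=1}^{r-1}|\mathcal D^jv|\qquad(r\ge2). \tag{3}$$

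### 5.4 A Trajectory with a Sharp Turn

For data on a well-separated code, the trajectory must at some point commit to one codeword. While it is partly committed, $\Sigma$ is very large. Lemma 5.2(d) forces this period to be short.

**Lemma 5.4 (Sharp Turn).** For every sufficiently large $m$, there is a distribution $\nu$ on $\{\pm1\}^m$ whose trajectory has the following properties on an event $\mathcal G$ of probability at least $1/2$:

- $|\dot Z_\sigma|\le K\sqrt m$ on $[\frac12,200]$, and $\int_{1/2}^{200}|\ddot Z_\sigma|^{4/3}d\sigma\le Km$.
- There are $\tau\in[1,100]$ and a unit vector $e$ such that $e\cdot\ddot Z_\sigma\ge cm^{3/2}$ whenever $|\sigma-\tau|\le c/m$.

*Proof.* Two independent uniform sign vectors satisfy $|x\cdot x'|>m/8$ with probability at most $2e^{-m/128}$. By a union bound, there is a set $\mathcal C\subset\{\pm1\}^m$ of size $\lceil e^{m/300}\rceil$ whose distinct points satisfy $|x\cdot x'|\le m/8$. Let $\nu$ be uniform on $\mathcal C$.

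Let $\pi(\sigma)$ be the largest posterior weight at $(Z_\sigma,\sigma)$. It is continuous in $\sigma$. We define $\mathcal G$ by five conditions, each of which fails with probability at most $1/10$.

1. *$\pi(1)>3/4$.* The number $1-\mathbb E\pi(1)$ is the error probability of nearest-neighbor decoding. Squared distances in $\mathcal C$ are at least $7m/4$, so it is at most $|\mathcal C|e^{-7m/32}=o(1)$.

2. *$\pi(100)<1/4$.* The relative entropy of the posterior with respect to $\nu$ is at least $\pi\log|\mathcal C|-\log2$. Its mean is $\mathcal I(100)\le m/20000$. Hence $\mathbb E\pi(100)\le0.015+o(1)$, and Markov's inequality applies.

3. *The set $\{\sigma\in[1,100]:\frac14\le\pi(\sigma)\le\frac34\}$ has length at most $K/m$.* At such a time, let $x^\circ$ be a codeword of largest weight. The variable $x\cdot x^\circ/\sqrt m$ equals $\sqrt m$ with posterior probability $\pi$, and is otherwise at most $\sqrt m/8$. Its variance is at least $\frac3{16}(\frac78)^2m$, so $\|\Sigma\|\gtrsim m$. By Lemma 5.2(d), the expected length of the set is $\lesssim m^{-2}\int_1^{100}q\lesssim1/m$.

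4. *$|Z_1|^2\le20m$.* This follows from $\mathbb E|Z_1|^2=2m$.

5. *$\int_{1/2}^{200}|\ddot Z|^{4/3}\le Km$.* This follows from Lemma 5.2(c) and (d).

Work on $\mathcal G$. The posterior mean $\hat x_\sigma=Z_\sigma-\sigma\dot Z_\sigma$ has norm at most $\sqrt m$, and $(Z_\sigma/\sigma)'=-\hat x_\sigma/\sigma^2$. By condition 4, both $|Z_\sigma|$ and $|\dot Z_\sigma|$ are $O(\sqrt m)$ on $[\frac12,200]$. Hence $R\lesssim\sqrt m$ there, and Lemma 5.3 with (3) gives
$$|Z^{(3)}_\sigma|\lesssim m^{5/2}. \tag{4}$$

Let $b$ be the first time after $1$ with $\pi(b)=1/4$. Let $a$ be the last time before $b$ with $\pi(a)=3/4$. Conditions 1–3 give $[a,b]\subset[1,100]$ and $b-a\le K/m$.

Let $x^\circ$ be the heaviest codeword at time $a$, and put $e=x^\circ/\sqrt m$. Then
$$e\cdot\hat x_a\ge\big(\tfrac34-\tfrac1{32}\big)\sqrt m,\qquad e\cdot\hat x_b\le\big(\tfrac14+\tfrac18\big)\sqrt m .$$
Since $\hat x_\sigma'=-\sigma\ddot Z_\sigma$, the mean value theorem gives $\tau\in[a,b]$ with $e\cdot\ddot Z_\tau\gtrsim m^{3/2}$. By (4), this bound persists for $|\sigma-\tau|\le c/m$. ∎

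## 6 Conclusion

The derivatives of a flow matching trajectory are posterior moments, and the motion of the posterior is limited by the information in the data. This determines the worst case size of every higher derivative in every $L^p$ with $1\le p<\infty$. It also shows that the best dimension-free approximation rate for trajectories is $N^{-3/2}$, and that chords attain it. For $N\gg\sqrt d$ we found the exact rate for affine pieces. The exact rate for pieces of higher degree in that range remains open.

# Appendix

**Roadmap.** Section A proves the upper bounds on derivatives. Section B proves the upper bounds on straightness and approximation error. Section C proves all lower bounds.

## A Upper Bounds on Derivatives

**Proof of Theorem 4.1.** Both $\mathcal I$ and $k$ vanish as $\sigma\to\infty$. By Lemma 5.2(b),
$$\int_\delta^\infty k\,\frac{d\sigma}\sigma=\mathcal I(\delta),\qquad\int_\delta^\infty q\,\frac{d\sigma}\sigma=\frac{\Phi(\delta)}2\le\mathcal I(\delta).$$
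Lemma 5.2(c) and Hölder's inequality give
$$\int_\delta^\infty\mathbb E|A|^{4/3}\frac{d\sigma}\sigma\le\mathcal I(\delta)^{1/3}\big(2\mathcal I(\delta)\big)^{2/3}.$$
This is the first claim. The second follows by applying Hölder's inequality to $\int_\delta^T\mathbb E|A|\,d\sigma/\sigma$. ∎

**Proof of Corollary 4.2.** Write $a=\sigma_{j-1}$ and $b=\sigma_j$. By (1),
$$\nabla\Psi_j=\tfrac abI_d+\big(1-\tfrac ab\big)\Sigma\succeq\tfrac abI_d.$$
So $\Psi_j$ is the gradient of a strongly convex function. It is a bijection, and its inverse is $(b/a)$-Lipschitz.

Put $\widehat Z_0=Z_\delta$ and $\widehat Z_j=\Psi_j^{-1}(\widehat Z_{j-1})$, so that $\widehat Z=\widehat Z_N$. Taylor's formula gives $|\Psi_j(Z_b)-Z_a|\le\eta a\int_a^b|\ddot Z|$. Therefore
$$\frac{|\widehat Z_j-Z_b|}b\le\frac{|\widehat Z_{j-1}-Z_a|}a+\eta\int_a^b|\ddot Z_\sigma|\,d\sigma .$$
Sum over $j$ and apply Theorem 4.1. ∎

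**Proof of the upper bound in Theorem 4.3.** By (3), it suffices to bound $\mathcal D^jv$ for $1\le j\le r-1$.

**Part 1: $jp\ge2$.** Lemma 5.3 and Jensen's inequality give
$$\mathbb E|\mathcal D^jv|^p\lesssim\mathbb E\langle R^pW^{jp}\rangle\lesssim\mathbb E\langle R^{p+2jp-4}W^2\rangle. \tag{5}$$
Under $\mathbb E\langle\cdot\rangle$, each $\xi_a$ is standard Gaussian. The variable $R^2$ is a sum of $j+2$ terms. With $K_j:=8(j+2)$, convexity gives $\mathbb E\langle e^{2R^2/K_j}\rangle\le e^d$.

On the event $R^2>K_jd$, the integrand in (5) is
$$\lesssim R^{p+2jp}\lesssim e^{R^2/K_j}\le e^{-d}e^{2R^2/K_j}.$$
This event therefore contributes $O(1)$. Its complement contributes $\lesssim d^{p/2+jp-2}(1+k+q)$. Integrating with Lemma 5.2(d), we obtain
$$\int_1^2\mathbb E|\mathcal D^jv|^p\,d\sigma\lesssim d^{p(j+1/2)-1}. \tag{6}$$

**Part 2: $j=1$ and $p<2$.** Lemma 5.2(c) and (d) give (6) at $p=4/3$. Part 1 gives it at $p=2$. The exponent in (6) is affine in $p$, so Hölder's inequality gives it for all $p\in[4/3,2]$. For $p\le4/3$, the $L^p$ norm is at most the $L^{4/3}$ norm, which is $O(d^{3/4})$.

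Taking $p$-th roots and summing over $j$ proves the bound. ∎

## B Upper Bounds on Straightness

**Proof of Theorem 4.4(a).** The properties of $\Phi$ follow from $\sigma\Phi'=-2q$, $\Phi(\infty)=0$ and $k\ge0$. Put $\ell=b-a$ and $\Delta=\mathcal I(a)-\mathcal I(b)$. Expanding the square gives
$$S(a,b):=\int_a^b\mathbb E\Big|\dot Z_\sigma-\frac{Z_b-Z_a}\ell\Big|^2d\sigma=\int_a^b(d-k)\,d\sigma-\frac{\mathbb E|Z_b-Z_a|^2}\ell. \tag{7}$$

Let $T$ be the optimal map from $p_a$ to $p_b$, let $z\sim p_a$, and write $v_a=v(z,a)$. The map $\frac abT$ is the gradient of a convex function, so it is optimal from $p_a$ to the law of $\frac abZ_b$. That law has entropy $h(p_a)-\Delta$. Fact 3.6 and (1) give
$$-\Delta\le\tfrac1a\,\mathbb E\big[v_a\cdot\big(\tfrac abT(z)-z\big)\big].$$
Since $\mathbb E[v_a\cdot z]=\mathbb E[\xi\cdot(X+a\xi)]=ad$, this rearranges to
$$\mathbb E[v_a\cdot(T(z)-z)]\ge\ell d-b\Delta.$$
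The pair $(Z_a,Z_b)$ is a coupling of $p_a$ and $p_b$. By optimality of $T$,
$$\mathbb E|Z_b-Z_a|^2\ge\mathbb E|T(z)-z|^2\ge2\ell\,\mathbb E[v_a\cdot(T(z)-z)]-\ell^2\,\mathbb E|v_a|^2\ge\ell^2(d+k(a))-2\ell b\Delta .$$
When we substitute this into (7), the dimension cancels:
$$S(a,b)\le2b\Delta-\int_a^bk\,d\sigma-\ell\,k(a).$$
The right side vanishes at $b=a$. By Lemma 5.2(b), its derivative in $b$ is
$$2\Delta+k(b)-k(a)=\Phi(a)-\Phi(b).$$
Hence $S(a,b)\le\int_a^b(\Phi(a)-\Phi(\sigma))\,d\sigma\le\ell\,(\Phi(a)-\Phi(b))$. ∎

**Proof of Theorem 4.4(b).** The velocity $Y_t'$ is a posterior mean of $\xi-X$, so $\mathbb E|Y_t'|^2\le d+M$. Thus $Y$ extends continuously to $[0,1]$ almost surely. The first and last windows have total length at most $3/N$, and they contribute at most $3(d+M)/N$.

For $2\le j\le N-1$, let $[a,b]$ be the image of $[t_{j-1},t_j]$ under $\sigma=t/(1-t)$. Let $f$ be $Z$ minus its chord on $[a,b]$. Then $Y_t-\bar Y_t=(1-t)f(\sigma)$. Since $f(a)=f(b)=0$,
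$$\int_{t_{j-1}}^{t_j}|Y'-\bar Y'|^2dt=\int_a^b\Big|f'-\frac f{1+\sigma}\Big|^2d\sigma=\int_a^b\Big(|f'|^2-\Big(\frac{|f|^2}{1+\sigma}\Big)'\Big)d\sigma=\int_a^b|f'|^2d\sigma .$$
So this window contributes $S(a,b)$.

The grid satisfies $t_j-t_{j-1}\le3\sqrt{t_{j-1}}/N$ and $1+b\le2(1+a)$. Therefore
$$b-a=(t_j-t_{j-1})(1+a)(1+b)\le\frac{24}N\max\{\sqrt a,\,a^2\}.$$
By part (a) and $-\Phi'=k'+2k/\sigma$, the middle windows contribute at most $24/N$ times
$$\int_0^1\sqrt\sigma\Big(k'+\frac{2k}\sigma\Big)d\sigma+\int_1^\infty(\sigma^2k)'\,d\sigma\le k(1)+\frac32\int_0^1\frac k{\sqrt\sigma}\,d\sigma+M\le4d+M.$$
The total is at most $(99d+27M)/N$. ∎

**Proof of the upper bounds in Theorem 4.5.** Let $\bar Z$ interpolate $Z$ on the uniform grid of $[1,2]$. Apply Wirtinger's inequality on each window, and then Theorem 4.4(a) and Lemma 5.2(d):
$$\mathbb E\int_1^2|Z-\bar Z|^2d\sigma\le\frac{\Phi(1)-\Phi(2)}{\pi^2N^3}\le\frac{(1+2\log2)\,d}{\pi^2N^3}\le\frac d{4N^3}.$$

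For the second rate, let $\Gamma=\int_1^2|\ddot Z|$, which we may assume is positive. Choose $N$ windows of equal mass for the measure $(1+|\ddot Z_\sigma|/\Gamma)\,d\sigma$. Each has length at most $2/N$ and total acceleration at most $2\Gamma/N$. Linear interpolation then has error at most $4\Gamma/N^2$ everywhere. Finally, $\mathbb E\Gamma\lesssim d^{3/4}$ by Section A. ∎

## C Lower Bounds

### C.1 Random Blocks

Let $Z$ be the trajectory from Lemma 5.4, and let $\lambda$ be independent and uniform on $[1/100,2]$. A *block* is the curve
$$U_\sigma:=\lambda Z_{\sigma/\lambda},\qquad\sigma\in[1,2].$$
Given $\lambda$, it is the trajectory of a distribution on $\{\pm\lambda\}^m$. Note that $\sigma/\lambda\in[\frac12,200]$. Given a trajectory $Z$ in $\mathcal G$, the turning time $\lambda\tau$ has density at least $1/200$ on $[1,2]$.

Split $[1,2]$ into $L=\lceil Km\rceil$ equal bins $B_1,\dots,B_L$. Call a bin *active* for the block if some unit vector $e$ satisfies $e\cdot\ddot U\ge cm^{3/2}$ throughout the bin. For suitable constants, Lemma 5.4 shows that $B_j$ is active whenever $\mathcal G$ holds and $\lambda\tau\in B_j$. This has two consequences:

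- Each bin is active with probability $\gtrsim1/m$.
- With probability $\gtrsim1$, the event $\mathcal G$ holds and some bin is active.

In dimension $d$, take $n=\lfloor d/m\rfloor$ independent blocks, and set the remaining coordinates of the data to zero. Those coordinates have no acceleration. Denote the full trajectory by $\mathbf Z$.

Expectations below also average over the scales $\lambda$. Each lower bound therefore holds for some fixed choice of scales, which defines a finitely supported distribution on $[-2,2]^d$.

### C.2 Proof of the Lower Bound in Theorem 4.3

**Part 1: the exponent $r-1/2-1/p$.** Take one block, with $m=d$. With probability $\gtrsim1$, the event $\mathcal G$ holds and $s:=\lambda\tau\in[1,3/2]$. We show that on this event
$$\int_1^2|U^{(r)}|^p\,d\sigma\gtrsim m^{p(r-1/2)-1}. \tag{8}$$
For $r=2$, integrate over an active bin.

For $r\ge3$, let $f=e\cdot\dot U$. Then $|f|\lesssim\sqrt m$ and $f'(s)\gtrsim m^{3/2}$. On $J=[s,s+\ell]$, compare $f$ with its Taylor polynomial of degree $r-2$ at $s$. Equivalence of norms on polynomials of that degree gives
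$$\ell\,|f'(s)|\lesssim\sup_J|f|+\ell^{r-2}\int_J|f^{(r-1)}| .$$
Choose $\ell=K'/m$ with $K'$ large enough to absorb the first term on the right. For $d\ge d_0$ we have $J\subset[1,2]$. It follows that $\int_J|U^{(r)}|\gtrsim m^{r-3/2}$, and Hölder's inequality gives (8).

**Part 2: the exponent $3/4$.** This exponent is the larger one only when $r=2$. Take $m=\lfloor\sqrt d\rfloor$, so that $n\ge m$. Each bin is active for at least one block with probability at least $1-(1-c/m)^n\gtrsim1$.

Let $\Lambda$ be the total length of the bins that are active for some block. Then $\mathbb E\Lambda\gtrsim1$, and
$$\mathbb E\int_1^2|\ddot{\mathbf Z}_\sigma|\,d\sigma\gtrsim m^{3/2}\,\mathbb E\Lambda\gtrsim d^{3/4}.$$
Jensen's inequality extends this to every $p\ge1$. ∎

### C.3 Proof of the Lower Bounds in Theorem 4.5

For an interval $J=[s,s+\ell]$, let $\varphi_J$ be the positive multiple of $(\sigma-s)^2(s+\ell-\sigma)^2\,\mathbf 1_J$ with $\|\varphi_J''\|_{L^2}=1$. By scaling and two integrations by parts,
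$$\sup\varphi_J\asymp\ell^{3/2},\qquad\int\varphi_J\asymp\ell^{5/2},\qquad\int\varphi_J''\,g=\int\varphi_J\,g''\quad\text{for }g\in C^2(J). \tag{9}$$

**Part 1: $N\le c\sqrt d$.** Take $m=\lceil K'N\rceil$, where $K'$ is a large constant fixed below. If $c$ is small enough in terms of $K'$, then $n\ge m$.

*Reduction to a Gram matrix.* Let $y_j:=\int\varphi_{B_j}''\mathbf Z=\int\varphi_{B_j}\ddot{\mathbf Z}$. Let $G=(y_i\cdot y_j)_{i,j\le L}$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$.

The functions $\varphi_{B_j}''$ are orthonormal and have integral zero. Let $V$ be an affine subspace of dimension at most $N$, and let $\Pi$ project onto the orthogonal complement of its direction. Bessel's inequality and the Eckart–Young theorem give
$$\int_1^2\operatorname{dist}(\mathbf Z_\sigma,V)^2d\sigma\ge\sum_j|\Pi y_j|^2\ge\sum_{i>N}\gamma_i .$$

The matrix $G$ is the sum of the Gram matrices of the $n$ blocks. Let $F_b$ be the Gram matrix of block $b$ multiplied by the indicator of its event $\mathcal G$, and put $F=\sum_bF_b$. Then $0\preceq F\preceq G$. By monotonicity of eigenvalues and Cauchy–Schwarz,
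$$w_N^2\ge\Xi:=\big(\operatorname{tr}F-\sqrt N\,\|F\|_F\big)_+ . \tag{10}$$

*The trace of one block.* For one block, put $\tilde y_j=\int\varphi_{B_j}\ddot U$. By (9), an active bin has $|\tilde y_j|\gtrsim1/m$. Hence
$$\mathbb E\operatorname{tr}F_1\gtrsim m^{-2}. \tag{11}$$
For every bin, (9) gives
$$|\tilde y_j|\lesssim m^{-3/2}\int_{B_j}|\ddot U|. \tag{12}$$
By Hölder's inequality, $|\tilde y_j|^{4/3}\lesssim m^{-7/3}\int_{B_j}|\ddot U|^{4/3}$. On $\mathcal G$ we thus have $\sum_j|\tilde y_j|^{4/3}\lesssim m^{-4/3}$. The $\ell^2$ norm is at most the $\ell^{4/3}$ norm, so
$$\|F_1\|_F\le\operatorname{tr}F_1\lesssim m^{-2}\quad\text{almost surely}. \tag{13}$$

*The mean of one block.* Fix a trajectory $Z$ in $\mathcal G$. Let $g(s)=|\ddot Z_{e^s}|$ when $e^s\in[\frac12,200]$, and $g(s)=0$ otherwise. Put $\psi(t)=\int g(s+t)g(s)\,ds$. Young's convolution inequality and Lemma 5.4 give
$$\|\psi\|_{L^2}\le\|g\|_{L^{4/3}}^2\lesssim m^{3/2}.$$
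We have $|\ddot U_\sigma|\le100\,g(\log\sigma-\log\lambda)$, and $\log\lambda$ has a bounded density. Therefore
$$\mathbb E_\lambda|\ddot U_\sigma||\ddot U_{\sigma'}|\lesssim\psi\big(\log(\sigma/\sigma')\big).$$
By (12) and Cauchy–Schwarz on $B_i\times B_j$,
$$|\mathbb E_\lambda[\tilde y_i\cdot\tilde y_j]|^2\lesssim m^{-8}\iint_{B_i\times B_j}\psi\big(\log(\sigma/\sigma')\big)^2\,d\sigma\,d\sigma' .$$
The sum over $i,j$ is $\lesssim m^{-8}\|\psi\|_{L^2}^2\lesssim m^{-5}$. Averaging over $Z$ with Jensen's inequality gives
$$\|\mathbb EF_1\|_F^2\lesssim m^{-5}. \tag{14}$$

*Combining the blocks.* The matrices $F_b$ are independent and identically distributed. By (13), (14) and $n\ge m$,
$$\mathbb E\|F\|_F^2\le n\,\mathbb E\|F_1\|_F^2+n^2\|\mathbb EF_1\|_F^2\lesssim n^2m^{-5}.$$
Together with (11), this gives absolute constants $c_1,K_1>0$ such that
$$\mathbb E\,\Xi\ge nm^{-2}\big(c_1-K_1\sqrt{N/m}\big).$$
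Fix $K'$ so that the bracket is at least $c_1/2$ and Lemma 5.4 applies. Then $\mathbb E\,\Xi\gtrsim nm^{-2}$, while $\Xi\lesssim nm^{-2}$ almost surely by (13). With (10), we conclude that
$$\mathbb E\,e_N\ge\mathbb E\,w_N\ge\mathbb E\sqrt\Xi\gtrsim\frac{\sqrt n}m\asymp d^{1/2}N^{-3/2}.$$

**Part 2: $N>c\sqrt d$.** Take $m=\lfloor\sqrt d\rfloor$, and define $\Lambda$ as in Section C.2. Let $P$ have at most $N$ affine pieces. Its knots cut the active bins into at most $N+L$ intervals $J$, of total length $\Lambda$.

On each such interval, apply (9) to $g=e\cdot(\mathbf Z-P)$, where $e$ is the direction that makes the bin active. Cauchy–Schwarz gives $\int_J|\mathbf Z-P|^2\gtrsim m^3|J|^5$. By convexity,
$$e_N^2\gtrsim\frac{m^3\Lambda^5}{(N+L)^4}.$$
Here $L\lesssim N$ and $\mathbb E\Lambda^{5/2}\ge(\mathbb E\Lambda)^{5/2}\gtrsim1$. Therefore $\mathbb E\,e_N\gtrsim d^{3/4}N^{-2}$, which completes the proof. ∎
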